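\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,float}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathcal R}
\newcommand{\WPS}{\operatorname{WPS}}
\newcommand{\sgn}{\operatorname{sgn}}
\title{\bfseries Weighted Proportional Toll Sharing under Symmetric Rerouting:
A Characterization by Signs on Bridgeless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We characterize the Weighted Proportional Sharing (WPS) method of \citet{shan2026} by two axioms that do not prescribe its weights. The first is efficiency. The second requires that the effect on one segment's payment of disrupting another segment have the same sign as the reverse effect. A disruption may cancel trips and may divert drivers, with equally many drivers ready to switch in each direction between two routes. The network is a connected simple graph, all simple routes are admissible, and segment tolls are positive. If the network has no bridge, WPS is the only nonnegative rule that satisfies the two axioms. Additivity, continuity and proportionality are then consequences. For networks with bridges we describe all rules that satisfy the axioms and determine exactly when WPS is the only one. On a 2-connected network with arbitrary positive route prices, the axioms are compatible if and only if the prices are additive over segments up to a factor for each origin--destination pair. When the weights are given, we remove the conditions on proper sub-highways from the average balanced contributions theorem of Shan and Chu. We also prove a counterpart of that theorem for marginal delays in single-class congestion equilibria with elastic demand.
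\end{abstract}

\section{Introduction}

Two segments of a highway network can be partners on one trip and competitors for another. A disruption of either segment discourages the trips that need both, and it sends some of its own users to the other. The operators feel these two effects through the rule that divides the pooled tolls. Under a poorly chosen rule, one operator loses when the other's road deteriorates, while the second operator gains when the first road deteriorates. We ask which rules make every two operators agree on whether they are partners or competitors.

\subsection{Related literature and contribution}

\citet{wu2024} formulate toll allocation among the segments of a line highway and characterize Segments Equal Sharing (SES). \citet{soto2025} propose and characterize further rules on the line. The closest work is \citet{shan2026}, who introduce WPS on general networks and characterize it twice. Their Theorem~5.1 uses six axioms, including route additivity and proportional treatment of commonly used segments. Their Theorem~5.2 uses four, including efficiency and weighted average balanced contributions on every sub-highway. In both theorems the weights of WPS are written into an axiom. With equal weights the same arguments single out SES, so they do not explain the choice of weights. Moreover, drivers never change route in that model, and the authors leave rerouting and congestion for further work.

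Balanced contributions is due to \citet{myerson1980}, and its weighted form appears in \citet{hart1989}. The idea of comparing only the signs of the two mutual effects, and the name weak balanced contributions, are due to \citet{casajus2017}. For transferable utility games he shows that many solutions satisfy this property together with efficiency. Adding marginality gives the family of all positively weighted Shapley values \citep{casajus2021}, so the weights remain free. \citet{huettner2026} studies balanced contributions in networks with externalities and finds that requiring it of all connected pairs conflicts with component efficiency.

We show that rerouting makes the sign condition strong enough to select one rule, weights included. Suppose that the network is a connected simple graph, all simple routes are admissible, segment tolls are positive and diversions are symmetric. Then efficiency and weak balanced contributions characterize WPS whenever every segment lies on a cycle (Theorem~\ref{thm:main}). On the remaining networks we find all rules that satisfy the two axioms (Theorem~\ref{thm:all}), which gives a necessary and sufficient condition for uniqueness (Corollary~\ref{cor:unique}). On 2-connected networks we also determine the positive route prices for which the axioms can be met (Theorem~\ref{thm:tariff}).

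Our axiom asks less of each comparison than the axiom of Shan and Chu, but it applies to more comparisons. Theorem~\ref{thm:main} is therefore not obtained by deleting hypotheses from their theorems. Theorem~\ref{thm:cancel} is of that kind. It reaches the conclusion of their Theorem~5.2, in their model, from a subset of their conditions. Its proof also gives a characterization for marginal delays in single-class equilibria with elastic demand (Theorem~\ref{thm:equilibrium}). There we draw on two classical ideas: the symmetry of cross effects in optimizing models of demand \citep{hotelling1932,beckmann1956}, and the link between balanced contributions and potentials \citep{hart1989,calvo1997,ortmann1998}.

\subsection{Approach and organization}

Cancellations make the mutual losses of two segments positive, and diversions can make them negative. As the mix of the two changes, both losses must pass through zero at the same point. This turns a condition on signs into an equation between marginal shares. Comparing a segment with the detour around it then ties these shares to the tariff. The axioms themselves imply that the rule is Lipschitz, so marginal shares exist almost everywhere.

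Section~\ref{sec:prelim} recalls the block structure of a graph. Section~\ref{sec:model} describes the model and the traffic responses. Section~\ref{sec:signs} states the results based on signs, and Section~\ref{sec:average} those based on average balanced contributions. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:independence} examines the role of each axiom and of the symmetry of diversions.

\section{Graph preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a finite connected simple graph with at least one edge. Its edges are called segments. A route is a nonempty simple path, which we identify with its set of segments, and $\R$ is the set of all routes. The unordered pair of ends of $r$ is its origin--destination (OD) pair $\pi(r)$. Write $\R_\pi$ for the routes of an OD pair $\pi$ and $E_\pi$ for their union.

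A bridge is a segment that lies on no cycle. Let $F$ be the set of bridges and $N=E\setminus F$. The segments are partitioned into blocks. Each block is either a single bridge or a maximal 2-connected subgraph, and we call blocks of the second kind cyclic. Since $G$ is simple, every cycle has at least three segments.

\begin{proposition}[Routes and blocks]\label{prop:blocks}
\leavevmode
\begin{enumerate}
\item[(a)] Every OD pair $\pi$ has a chain of blocks $B_1,\dots,B_m$ and distinct nodes $u_0,\dots,u_m$ with $\pi=\{u_0,u_m\}$. The blocks $B_h$ and $B_{h+1}$ meet exactly in $u_h$, and nonconsecutive blocks have no common node. The routes of $\pi$ are exactly the unions of one $u_{h-1}$--$u_h$ path from each $B_h$.
\item[(b)] Two distinct segments of a cyclic block lie on a common cycle, and on a common route inside the block.
\item[(c)] If $u\ne v$ are nodes and $e$ is a segment of a cyclic block, then some $u$--$v$ route contains $e$ and some $u$--$v$ route avoids $e$.
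\end{enumerate}
\end{proposition}

Thus $E_\pi=B_1\cup\dots\cup B_m$, and a bridge in $E_\pi$ lies on every route of $\pi$.

Distinct segments $i,j$ are \emph{complements} for $\pi$ if some route of $\pi$ contains both. They are \emph{substitutes} for $\pi$ if there are $r,r'\in\R_\pi$ with $i\in r\setminus r'$ and $j\in r'\setminus r$. Any two distinct segments of $E_\pi$ are complements or substitutes for $\pi$, and they may be both.

\section{Network model and allocation rules}\label{sec:model}

\subsection{Flows, tolls and weighted proportional sharing}

There is a finite nonempty set $K$ of vehicle classes. A vehicle of class $k$ pays $w_e^k>0$ on segment $e$. For a vector $w$ on $E$ and $A\subseteq E$, write $w(A)=\sum_{e\in A}w_e$. The price of route $r$ is $p_r^k=w^k(r)$. In the tariff of \citet{shan2026} one has $w_e^k=c_k\alpha_el_e+\beta_e$, where $c_k$ is a mileage rate, $\alpha_el_e>0$ a weighted length and $\beta_e\ge0$ a surcharge. Our positivity assumption holds whenever the mileage rates are positive.

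A profile is a vector $q\in\mathbb R_+^{K\times\R}$ of route flows. Its OD volumes and total revenue are
\[
Q_\pi^k=\sum_{r\in\R_\pi}q_r^k,\qquad T(q)=\sum_{k\in K}\sum_{r\in\R}p_r^kq_r^k .
\]
The network and the tariff are fixed. An allocation rule is any map $\psi:\mathbb R_+^{K\times\R}\to\mathbb R_+^E$. Under this tariff WPS takes the form \citep[equation~(3.6)]{shan2026}
\begin{equation}\label{eq:wps}
\WPS_e(q)=\sum_{k\in K}w_e^k\sum_{r\ni e}q_r^k .
\end{equation}
Route SES instead divides each amount $p_r^kq_r^k$ equally among the segments of $r$.

\subsection{Disruptions and traffic responses}

A \emph{response} at $q$ consists of a class $k$, a number $z_r\ge0$ for each route, and numbers $y_{rr'}=y_{r'r}\ge0$ for distinct routes with the same ends. We set $y_{rr'}=0$ for all other pairs and require
\[
z_r+\sum_{r'}y_{rr'}\le q_r^k\qquad(r\in\R).
\]
When a segment of $r$ is disrupted, $z_r$ trips on $r$ are cancelled, and $y_{rr'}$ trips move to $r'$ provided that $r'$ avoids the segment. Let $\delta_r^k$ be the unit vector of class $k$ and route $r$. The profile after a disruption of $j$ is
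\begin{equation}\label{eq:response}
q^{-j}=q-\sum_{r\ni j}z_r\delta_r^k
-\sum_{r\ni j}\ \sum_{r'\not\ni j}y_{rr'}\bigl(\delta_r^k-\delta_{r'}^k\bigr).
\end{equation}
The choice $z_r=q_r^k$ and $y=0$ is the route cancellation of Shan and Chu, applied to class $k$.

One may think of a disruption as one unit of delay. Then $z_r$ counts drivers with no alternative route whose trip is worth less than this delay. The number $y_{rr'}$ counts drivers who travel in any case and prefer $r$ to their alternative $r'$ by less than the delay. The equation $y_{rr'}=y_{r'r}$ places equally many drivers on each side of indifference. It is exact when the difference in their valuations is uniformly distributed over that range.

Given a rule, a profile and a response, the loss of $i$ from a disruption of $j$ is
\[
\Lambda_{ij}=\psi_i(q)-\psi_i(q^{-j}).
\]

\begin{proposition}[Mutual losses under WPS]\label{prop:wps}
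Under WPS, every response of class $k$ satisfies $\Lambda_{ij}/w_i^k=\Lambda_{ji}/w_j^k$ for all $i,j\in E$.
\end{proposition}

\subsection{Scope of the model}

The rule observes the realized flows. It does not observe the response, which is used only to test the rule. All simple routes are admissible, although any of them may be unused in a given profile. A response concerns one vehicle class at a time, with the flows of the other classes held fixed. A complete closure that forces all users onto a detour will generally produce asymmetric diversions and is not covered. Appendix~\ref{app:symmetry} shows that asymmetric diversions cannot simply be added to the model.

\section{Characterization by weak balanced contributions}\label{sec:signs}

\subsection{Networks without bridges}

\paragraph{Efficiency.}
For every profile, $\sum_{e\in E}\psi_e(q)=T(q)$.

\paragraph{Weak balanced contributions.}
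For every profile, every response at that profile and all distinct $i,j\in E$,
\[
\sgn\Lambda_{ij}=\sgn\Lambda_{ji},
\]
where $\sgn$ takes the values $-1$, $0$ and $1$.

\medskip
The second axiom does not refer to lengths or tolls, and it does not compare the sizes of the two losses. The tariff enters the axioms only through the total $T(q)$.

\begin{theorem}[Characterization by signs]\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that $G$ has no bridge. Then WPS is the only allocation rule that satisfies efficiency and weak balanced contributions.
\end{theorem}

The uniqueness proof uses only responses with cancellations on at most one route and diversions within at most one pair of routes. Hence, on a bridgeless network, every efficient rule other than WPS fails the sign test for a response of this simple kind.

\subsection{Networks with bridges}

No driver can be diverted around a bridge. This leaves some freedom, which we now describe in full. Call $(k,\pi)$ \emph{tied} if $E_\pi$ contains a bridge, $\pi$ has at least two routes, and all routes of $\pi$ have the same price for class $k$.

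\begin{theorem}[All rules satisfying the axioms]\label{thm:all}
In the model of Section~\ref{sec:model}, an efficient allocation rule $\psi$ satisfies weak balanced contributions if and only if the following two conditions hold.
\begin{enumerate}
\item[(a)] There are constants $\kappa_\pi^k>0$, equal to $1$ unless $(k,\pi)$ is tied, such that
\[
\psi_e(q)=\sum_{k\in K}w_e^k\sum_{r\ni e}\kappa_{\pi(r)}^k\,q_r^k\qquad(e\in N).
\]
\item[(b)] For each bridge $b$, the payment $\psi_b(q)$ is a function of the volumes $Q_\pi^k$ with $k\in K$ and $b\in E_\pi$, and it is strictly increasing in each of them.
\end{enumerate}
\end{theorem}

A tie requires two different routes to have equal prices. Thus there is no tie when the tolls $(w_e^k)$ avoid finitely many hyperplanes. In that case every segment on a cycle receives its WPS payment, and the axioms leave open only the division among the bridges.

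\begin{corollary}[Exact condition for uniqueness]\label{cor:unique}
In the model of Section~\ref{sec:model}, WPS is the only rule satisfying efficiency and weak balanced contributions if and only if either $G$ has no bridge, or $G$ has exactly one bridge and no $(k,\pi)$ is tied.
\end{corollary}

The remaining freedom disappears if drivers can also change their entrance or exit. Say that responses \emph{allow adjacent exits} if $y_{rr'}=y_{r'r}$ may also be positive when $r'$ is obtained from $r$ by deleting an end segment.

\begin{proposition}[Choice of exit]\label{prop:exits}
If the responses of Section~\ref{sec:model} are extended to allow adjacent exits, then efficiency and weak balanced contributions characterize WPS on every connected simple graph, including a line.
\end{proposition}

\subsection{General route prices}

The two axioms remain meaningful when the price of a route is not a sum of segment tolls. In that case no weights are given at all. The next result shows that the axioms either produce weights or cannot be satisfied.

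\begin{theorem}[Compatible tariffs]\label{thm:tariff}
Let $G$ be 2-connected, and replace the prices of Section~\ref{sec:model} by arbitrary numbers $p_r^k>0$. A rule satisfying efficiency and weak balanced contributions exists if and only if there are numbers $\lambda_e^k>0$ and $\kappa_\pi^k>0$ with
\begin{equation}\label{eq:tariff}
p_r^k=\kappa_{\pi(r)}^k\,\lambda^k(r)\qquad(k\in K,\ r\in\R).
\end{equation}
The rule is then unique, and it is weighted proportional sharing with weights $\lambda^k$:
\begin{equation}\label{eq:general}
\psi_e(q)=\sum_{k\in K}\sum_{r\ni e}\frac{\lambda_e^k}{\lambda^k(r)}\,p_r^kq_r^k .
\end{equation}
The prices determine each $\lambda^k$ up to scale through
\begin{equation}\label{eq:recover}
\frac{\lambda_i^k}{\lambda^k(C)}=\frac{p_{\{i\}}^k}{p_{\{i\}}^k+p_{C\setminus\{i\}}^k}
\qquad\text{for every cycle $C$ and every $i\in C$.}
\end{equation}
\end{theorem}

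Percentage discounts that depend on the OD pair are thus compatible with the axioms on such a network. A fixed entry fee $\phi>0$ added to every price $w^k(r)$ is not. With that fee the right side of \eqref{eq:recover} sums over $i\in C$ to $(w^k(C)+|C|\phi)/(w^k(C)+2\phi)>1$.

\section{Characterizations by average balanced contributions}\label{sec:average}

In this section the weights are given. The network may be any finite connected graph, and $\R$ may be any finite family of routes.

\subsection{Route cancellation without sub-highways}

We use the revenue formulation of \citet{shan2026}. A revenue profile $P$ lists a nonnegative mileage revenue and a nonnegative surcharge revenue for each route. These may be specified directly or generated by the tariff. A pure profile has revenue in one component only. For a given component, let $w_e$ be $\alpha_el_e$ or $\beta_e$, respectively, let $H=\{e:w_e>0\}$, and let $t_r$ be the revenue of $r$. Every route with $t_r>0$ meets $H$. In each component WPS pays segment $e$ the sum of $t_rw_e/w(r)$ over the routes $r\ni e$ with $t_r>0$. The profile $P^{-j}$ replaces $t_r$ by zero on the routes through $j$.

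A rule maps revenue profiles to $\mathbb R_+^E$. \emph{Separability} says that its value at any profile is the sum of its values at the two pure parts. \emph{Zero surcharge weight} says that segments with $\beta_e=0$ get nothing in a pure surcharge profile.

\paragraph{Network average balanced contributions.}
For every pure profile $P$ and every $i\in H$,
\begin{equation}\label{eq:abc}
\sum_{j\in H\setminus\{i\}}\frac{\psi_i(P)-\psi_i(P^{-j})}{w_i}
=\sum_{j\in H\setminus\{i\}}\frac{\psi_j(P)-\psi_j(P^{-i})}{w_j}.
\end{equation}

\begin{theorem}[The whole network suffices]\label{thm:cancel}
Separability, zero surcharge weight, efficiency on pure profiles and network average balanced contributions characterize WPS.
\end{theorem}

Theorem~5.2 of Shan and Chu imposes efficiency and \eqref{eq:abc} separately on every sub-highway. A sub-highway is a nonempty connected set of segments that contains each positive-revenue route it meets. The set $E$ is always one, so Theorem~\ref{thm:cancel} shows that the conditions on all other sub-highways are redundant.

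\subsection{Congestion and equilibrium reassignment}

Consider one vehicle class with tolls $w_e>0$. A \emph{traffic model} consists of a compact set $Z\subseteq\mathbb R_+^{\R}$ containing $0$ and a continuous function $U:Z\to\mathbb R$. At delays $\theta\in\mathbb R_{++}^E$, the route flows maximize
\begin{equation}\label{eq:program}
U(q)-\sum_{e\in E}\theta_e\sum_{r\ni e}q_r\qquad\text{over }q\in Z.
\end{equation}
We require that all maximizers give the same segment loads $x_e(\theta)=\sum_{r\ni e}q_r$.

The leading example is Wardrop equilibrium with elastic demand \citep{beckmann1956}. There $Z$ is defined by an upper bound on each OD volume, and
\[
U(q)=\sum_\pi\int_0^{Q_\pi}g_\pi(u)\,du
-\sum_{e\in E}\int_0^{\sum_{r\ni e}q_r}\bigl(w_e+\ell_e(u)\bigr)\,du .
\]
The inverse demands $g_\pi$ are continuous and nonincreasing, and the congestion costs $\ell_e$ are continuous and strictly increasing. The first sum is concave and the second is strictly convex in the loads, so the loads are unique.

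A \emph{settlement schedule} is a continuous map $\psi:\mathbb R_{++}^E\to\mathbb R_+^E$ from delays to payments. It may use any information about the traffic model. It is efficient if $\sum_e\psi_e(\theta)=\sum_ew_ex_e(\theta)$ for all $\theta$.

\paragraph{Marginal average balanced contributions.}
For every $i\in E$,
\begin{equation}\label{eq:marginal}
\sum_{j\ne i}\frac1{w_i}\frac{\partial\psi_i}{\partial\theta_j}
=\sum_{j\ne i}\frac1{w_j}\frac{\partial\psi_j}{\partial\theta_i}.
\end{equation}
Derivatives are taken in the sense of distributions, because equilibrium loads need not be differentiable when a route enters or leaves use.

\begin{theorem}[Characterization under equilibrium reassignment]\label{thm:equilibrium}
In each traffic model as above, the WPS schedule $\psi_e(\theta)=w_ex_e(\theta)$ is the only efficient settlement schedule that satisfies marginal average balanced contributions.
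\end{theorem}

\section{Numerical illustration on a cyclic highway network}\label{sec:example}

Take the four-segment cycle used by \citet{shan2026}, with $e_1=sa$, $e_2=at$, $e_3=sb$ and $e_4=bt$. We consider cars only, whose segment tolls are $(2,6,4,4)$. Segments $e_1$ and $e_2$ are complements on the route $s$--$a$--$t$, which costs $8$. They are substitutes for trips between $s$ and $a$, where the direct route costs $2$ and the detour $s$--$b$--$t$--$a$ costs $14$.

Let a response cancel $30$ trips on $s$--$a$--$t$ and divert $y$ trips between the two $s$--$a$ routes. Under WPS the mutual losses are $\Lambda_{12}=2(30-y)$ and $\Lambda_{21}=6(30-y)$. Under SES they are $120-2y$ and $120-14y/3$. Table~\ref{tab:losses} reports four cases. Both rules pass the sign test when nobody is diverted. In the other three rows SES makes $e_1$ lose from a disruption of $e_2$, while $e_2$ gains from a disruption of $e_1$.

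\begin{table}[H]
\centering
\caption{Mutual losses of $e_1$ and $e_2$.}\label{tab:losses}
\begin{tabular}{rrrrr}
\toprule
& \multicolumn{2}{c}{WPS} & \multicolumn{2}{c}{SES}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$y$ & $\Lambda_{12}$ & $\Lambda_{21}$ & $\Lambda_{12}$ & $\Lambda_{21}$\\
\midrule
0 & 60 & 180 & 120 & 120\\
27 & 6 & 18 & 66 & $-6$\\
30 & 0 & 0 & 60 & $-20$\\
33 & $-6$ & $-18$ & 54 & $-34$\\
\bottomrule
\end{tabular}
\end{table}

Now join a new node $o$ to the cycle by a bridge. If the bridge ends at $s$, the pair $\{o,t\}$ is tied, since both $s$--$t$ routes cost $8$. By Corollary~\ref{cor:unique}, other rules then satisfy the axioms as well. If the bridge ends at $a$, the onward routes cost $2$ or $14$ to $s$, and $6$ or $10$ to each of $t$ and $b$. There is no tie, and WPS remains the only rule.

\section{Conclusions and further extensions}\label{sec:conclusion}

On a bridgeless simple graph with positive segment tolls and all simple routes admissible, efficiency and agreement on the signs of mutual effects under symmetric rerouting determine WPS. The weights follow from the tariff through the comparison of each segment with its detours. With bridges, the only freedom lies in the payments to bridges and in tied OD pairs. When the weights are given, one average comparison per segment over the whole network suffices, both for route cancellation and for marginal delays in the equilibrium models of Section~\ref{sec:average}.

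\paragraph{Scope and open questions.}
The results of Section~\ref{sec:signs} use single-segment trips and all detours around them. We have not determined which smaller route families preserve uniqueness, nor treated toll-free or parallel segments there. Theorem~\ref{thm:equilibrium} uses the fact that traffic vanishes as all delays grow, so it does not cover fixed demand.

\appendix
\section{Proofs}\label{app:proofs}

We use three standard facts about functions on an open orthant. First, a Lipschitz function is differentiable almost everywhere, and its pointwise partial derivatives are its distributional ones \citep{evans1992}. Second, a locally integrable function whose distributional partial derivatives all vanish is constant almost everywhere. Third, a continuous function whose distributional derivative in a direction $v$ vanishes is constant along lines parallel to $v$. The last two facts follow by mollification.

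\subsection{Proof of Proposition~\ref{prop:blocks}}

Part (a) is the usual description of paths by the tree of blocks and cut nodes. It is also standard that two edges of a 2-connected graph lie on a common cycle \citep[Section~3.1]{diestel2017}. Deleting a third segment of this cycle gives the route in (b).

For (c), the block stays connected when $e$ is deleted, so some $u$--$v$ route avoids $e$. If $e=uv$, the route $\{e\}$ contains it. Otherwise add the edge $uv$ if it is absent, take a cycle through $uv$ and $e$, and delete $uv$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:wps}}

We prove a slightly more general formula for later use. Let $\chi_r(e)$ be $1$ if $e\in r$ and $0$ otherwise. Since $y$ is symmetric, \eqref{eq:response} can be written as
\[
q-q^{-j}=\sum_rz_r\chi_r(j)\,\delta_r^k
+\sum_{\{r,r'\}}y_{rr'}\bigl(\chi_r(j)-\chi_{r'}(j)\bigr)\bigl(\delta_r^k-\delta_{r'}^k\bigr),
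\]
where the second sum is over unordered pairs. Suppose that $\psi_i$ is linear with $\psi_i(\delta_r^k)=\kappa_{\pi(r)}^k\lambda_i^k\chi_r(i)$. Routes with $y_{rr'}>0$ have the same OD pair, so $\Lambda_{ij}=\lambda_i^kS_{ij}$, where
\begin{equation}\label{eq:symmetric}
\begin{split}
S_{ij}={}&\sum_r\kappa_{\pi(r)}^kz_r\chi_r(i)\chi_r(j)\\
&+\sum_{\{r,r'\}}\kappa_{\pi(r)}^ky_{rr'}\bigl(\chi_r(i)-\chi_{r'}(i)\bigr)\bigl(\chi_r(j)-\chi_{r'}(j)\bigr).
\end{split}
\end{equation}
This expression is symmetric in $i$ and $j$. WPS is the case $\kappa\equiv1$ and $\lambda=w$. In that case the calculation is valid for any symmetric $y$, whether or not the two routes have the same ends. \hfill$\square$

\subsection{Regularity and marginal shares}

In this subsection the prices $p_r^k>0$ are arbitrary, and $\psi$ satisfies efficiency and weak balanced contributions.

\begin{lemma}\label{lem:regular}
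We have $\psi(0)=0$. For every profile $q$, class $k$, route $r$ and number $t>0$,
\begin{align}
\psi_i(q+t\delta_r^k)&=\psi_i(q) &&(i\notin r),\label{eq:off}\\
0<\psi_i(q+t\delta_r^k)-\psi_i(q)&\le tp_r^k &&(i\in r).\label{eq:on}
\end{align}
In particular, $\psi$ is Lipschitz on the closed orthant.
\end{lemma}

\begin{proof}
The payments at $0$ are nonnegative and sum to zero. At the profile $q+t\delta_r^k$, take the response of class $k$ whose only nonzero entry is $z_r=t$. A disruption of a segment of $r$ leads to $q$, and any other disruption changes nothing.

If $i\notin r$, choose $j\in r$. Then $\Lambda_{ji}=0$, so $\Lambda_{ij}=0$, which is \eqref{eq:off}. For $i\in r$, the increments in \eqref{eq:on} all have the same sign by weak balanced contributions. By efficiency and \eqref{eq:off} they sum to $tp_r^k>0$. This proves \eqref{eq:on}. Changing one coordinate at a time gives the Lipschitz property.
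\end{proof}

Call a profile \emph{regular} if all its entries are positive and $\psi$ is differentiable there. Almost every profile is regular.

\begin{lemma}\label{lem:shares}
Fix a regular profile $q$ and a class $k$. There are numbers $a_i^\pi\ge0$, for each OD pair $\pi$ and each $i\in E_\pi$, such that $\partial\psi_i(q)/\partial q_r^k=a_i^{\pi(r)}$ whenever $i\in r$. They satisfy
\begin{equation}\label{eq:sum}
\sum_{i\in r}a_i^{\pi(r)}=p_r^k\qquad(r\in\R).
\end{equation}
Moreover, if $i,j$ are complements for $\pi$ and substitutes for $\sigma$, then
\begin{equation}\label{eq:det}
a_i^\pi a_j^\sigma=a_j^\pi a_i^\sigma .
\end{equation}
\end{lemma}

\begin{proof}
All responses below have class $k$. They are feasible for small $t>0$ because $q$ is positive.

Let $r\ne r'$ have the same ends, and let both contain $i$. Neither of two distinct simple paths with the same ends contains the other, so there is $j\in r\setminus r'$. Take the response whose only nonzero entries are $y_{rr'}=y_{r'r}=t$. Then $q^{-i}=q$, so $\Lambda_{ji}=0$. Hence $\Lambda_{ij}=0$, that is,
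\[
\psi_i(q)=\psi_i(q-t\delta_r^k+t\delta_{r'}^k).
\]
Therefore $\partial\psi_i/\partial q_r^k=\partial\psi_i/\partial q_{r'}^k$ at $q$, and $a_i^\pi$ is well defined. Nonnegativity follows from \eqref{eq:on}. Equation~\eqref{eq:sum} follows from efficiency and \eqref{eq:off}.

For \eqref{eq:det}, choose $\bar r\in\R_\pi$ containing $i$ and $j$, and choose $r,r'\in\R_\sigma$ with $i\in r\setminus r'$ and $j\in r'\setminus r$. Put
\[
\xi=a_i^\sigma+a_j^\sigma,\qquad \eta=a_i^\pi+a_j^\pi,\qquad
D=a_i^\pi a_j^\sigma-a_j^\pi a_i^\sigma .
\]
Take the response with $z_{\bar r}=t\xi$, $y_{rr'}=y_{r'r}=t\eta$ and all other entries zero. Both disruptions remove $t\xi$ trips from $\bar r$. A disruption of $j$ moves $t\eta$ trips from $r'$ to $r$, and a disruption of $i$ moves $t\eta$ trips from $r$ to $r'$. By differentiability and \eqref{eq:off},
\begin{align*}
\Lambda_{ij}&=t(\xi a_i^\pi-\eta a_i^\sigma)+o(t)=tD+o(t),\\
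\Lambda_{ji}&=t(\xi a_j^\pi-\eta a_j^\sigma)+o(t)=-tD+o(t).
\end{align*}
If $D\ne0$, these losses have opposite signs for small $t$. Thus $D=0$.
\end{proof}

\subsection{Marginal shares within and across blocks}

We keep the regular profile and the class of Lemma~\ref{lem:shares} fixed, and omit the class index. The first lemma below holds for arbitrary positive prices.

\begin{lemma}\label{lem:within}
For each cyclic block $B$ there is $\lambda\in\mathbb R_{++}^B$ such that the restriction $a^\pi|_B$ is a nonnegative multiple of $\lambda$ whenever $B\subseteq E_\pi$. This vector satisfies \eqref{eq:recover} on every cycle of $B$, and these equations determine it up to scale.
\end{lemma}

\begin{proof}
For $i\in B$, let $\sigma_i$ be the pair of ends of $i$. Then $E_{\sigma_i}=B$, and \eqref{eq:sum} gives $a_i^{\sigma_i}=p_{\{i\}}>0$. Every $j\in B\setminus\{i\}$ lies on a cycle $C$ through $i$. The routes $\{i\}$ and $C\setminus\{i\}$ show that $i$ and $j$ are substitutes for $\sigma_i$.

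We first show that all shares on a route $r\subseteq B$ are positive. Let $\pi=\pi(r)$. By \eqref{eq:sum}, some $j\in r$ has $a_j^\pi>0$. For any other $i\in r$, equation \eqref{eq:det} gives $a_i^\pi a_j^{\sigma_i}=a_j^\pi a_i^{\sigma_i}>0$. Hence $a_i^\pi>0$.

Now fix distinct $i,j\in B$, and put $v^\pi=(a_i^\pi,a_j^\pi)$ whenever $B\subseteq E_\pi$. By Proposition~\ref{prop:blocks}(b), some route inside $B$ contains $i$ and $j$. Let $\pi_0$ be its OD pair, so that both entries of $v^{\pi_0}$ are positive. If $i,j$ are substitutes for $\pi$, then \eqref{eq:det} makes $v^\pi$ a multiple of $v^{\pi_0}$. This applies in particular to the nonzero vector $v^{\sigma_i}$. If $i,j$ are complements for $\pi$, then \eqref{eq:det} makes $v^\pi$ a multiple of $v^{\sigma_i}$, and hence of $v^{\pi_0}$. One of the two cases always occurs. Thus all the vectors $v^\pi$ are nonnegative multiples of one positive vector.

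Fix $i_0\in B$ and set $\lambda=a^{\sigma_{i_0}}$. We have $\lambda_{i_0}>0$. Applying the preceding paragraph to $i_0$ and any other $j\in B$ gives $\lambda_j>0$ and $a_j^\pi=(a_{i_0}^\pi/\lambda_{i_0})\lambda_j$. This proves the first assertion.

Let $C\subseteq B$ be a cycle and $i\in C$, and write $a^{\sigma_i}=\kappa\lambda$. Equation~\eqref{eq:sum} for the routes $\{i\}$ and $C\setminus\{i\}$ gives $\kappa\lambda_i=p_{\{i\}}$ and $\kappa\lambda(C\setminus\{i\})=p_{C\setminus\{i\}}$. This yields \eqref{eq:recover}. Any two segments of $B$ lie on a common cycle, so \eqref{eq:recover} determines all ratios $\lambda_i/\lambda_j$.
\end{proof}

\begin{lemma}\label{lem:across}
Suppose that $p_r=w(r)$ for all routes. For each $\pi$ with $E_\pi\cap N\ne\varnothing$ there is $\kappa_\pi\ge0$ such that $a_i^\pi=\kappa_\pi w_i$ for all $i\in E_\pi\cap N$. If $\pi$ is not tied for the class considered, then $\kappa_\pi=1$.
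\end{lemma}

\begin{proof}
The right side of \eqref{eq:recover} now equals $w_i/w(C)$. By Lemma~\ref{lem:within} we may write $a^\pi|_B=\kappa_{\pi,B}\,w|_B$ for each cyclic block $B\subseteq E_\pi$. The same notation applies trivially to a bridge. Let $B_1,\dots,B_m$ and $u_0,\dots,u_m$ be the chain of $\pi$. Then \eqref{eq:sum} reads
\begin{equation}\label{eq:chain}
\sum_{h=1}^m(\kappa_{\pi,B_h}-1)\,w(r\cap B_h)=0\qquad(r\in\R_\pi).
\end{equation}
The path in one block can be changed while the others are kept. Subtracting two instances of \eqref{eq:chain} gives the following statement, valid for every OD pair and its chain:
\begin{equation}\label{eq:unequal}
\text{if two $u_{h-1}$--$u_h$ paths have different tolls, then }\kappa_{\pi,B_h}=1 .
\end{equation}

Let $B_g$ and $B_h$ be cyclic, with $g<h$. Choose a cycle $C\subseteq B_g$ through $u_g$. The two segments of $C$ at $u_g$ cannot both have toll $w(C)/2$, because $C$ has a third segment with positive toll. Hence $u_g$ has a neighbour $v$ on $C$ such that the two $v$--$u_g$ paths in $C$ have different tolls. In the same way, $B_h$ has a node $v'\ne u_{h-1}$ that is joined to $u_{h-1}$ by two paths with different tolls. The pair $\sigma=\{v,v'\}$ has the chain $B_g,\dots,B_h$ with nodes $v,u_g,\dots,u_{h-1},v'$. By \eqref{eq:unequal} applied to $\sigma$, we get $\kappa_{\sigma,B_g}=\kappa_{\sigma,B_h}=1$.

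Take $i\in B_g$ and $j\in B_h$. By Proposition~\ref{prop:blocks}(a) and (c), a route of $\pi$ or of $\sigma$ can be chosen to contain or avoid $i$ and, independently, to contain or avoid $j$. Thus $i,j$ are complements for $\pi$ and substitutes for $\sigma$. Equation~\eqref{eq:det} gives $\kappa_{\pi,B_g}w_iw_j=\kappa_{\pi,B_h}w_jw_i$. All cyclic blocks of $\pi$ therefore have a common factor $\kappa_\pi$.

Since $E_\pi$ contains a cyclic block, $\pi$ has at least two routes. Suppose that it is not tied. If $E_\pi$ has no bridge, \eqref{eq:chain} becomes $(\kappa_\pi-1)w(r)=0$. Otherwise two routes of $\pi$ have different prices. Their tolls then differ within some block, which must be cyclic, and \eqref{eq:unequal} applies. In both cases $\kappa_\pi=1$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:all}}

If $G$ has no bridge, then $N=E$ and nothing is tied. Conditions (a) and (b) then say that $\psi=\WPS$, which is efficient. It therefore suffices to prove Theorem~\ref{thm:all}.

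\paragraph{Necessity.}
Fix $k$ and $\pi$ with $E_\pi\cap N\ne\varnothing$. By Lemma~\ref{lem:across}, at each regular profile $q$ there is a number $\kappa_\pi^k(q)$ with
\begin{equation}\label{eq:gradient}
\frac{\partial\psi_i}{\partial q_r^k}(q)=\kappa_\pi^k(q)\,w_i^k
\qquad(r\in\R_\pi,\ i\in r\cap N).
\end{equation}
The function $\kappa_\pi^k$ is measurable and bounded. We show that it is constant almost everywhere. Consider any coordinate $q_{r'}^{k'}$. The set $E_\pi\cap N$ contains a cycle and $r'$ does not, so there is $i\in(E_\pi\cap N)\setminus r'$. Choose $r\in\R_\pi$ containing $i$. By \eqref{eq:off}, $\psi_i$ does not depend on $q_{r'}^{k'}$. Distributional derivatives commute, so
\[
w_i^k\,\frac{\partial\kappa_\pi^k}{\partial q_{r'}^{k'}}
=\frac{\partial}{\partial q_r^k}\,\frac{\partial\psi_i}{\partial q_{r'}^{k'}}=0 .
\]
Thus $\kappa_\pi^k$ is constant almost everywhere. By Lemma~\ref{lem:across} the constant is $1$ unless $(k,\pi)$ is tied. For pairs with $E_\pi\cap N=\varnothing$, set $\kappa_\pi^k=1$.

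Let $e\in N$. By \eqref{eq:off} and \eqref{eq:gradient}, the two sides of the formula in (a) have the same gradient almost everywhere. Both are Lipschitz on the closed orthant and vanish at $0$, so they are equal. The constants are positive by \eqref{eq:on}. This proves (a).

Let $b$ be a bridge, and let $q,q'$ have the same volumes $Q_\pi^k$ for all $k$ and all $\pi$ with $b\in E_\pi$. At a regular profile, $\partial\psi_b/\partial q_r^k$ is zero if $b\notin E_{\pi(r)}$. Otherwise $b\in r$, and by Lemma~\ref{lem:shares} the derivative depends on $r$ only through $\pi(r)$. Hence the derivative of $\psi_b$ in the direction $q'-q$ vanishes almost everywhere. It follows that $\psi_b(q+\varepsilon\mathbf 1)=\psi_b(q'+\varepsilon\mathbf 1)$ for all $\varepsilon>0$, where $\mathbf 1$ is the vector of ones. Continuity gives $\psi_b(q)=\psi_b(q')$. Strict monotonicity follows from \eqref{eq:on}. This proves (b).

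\paragraph{Sufficiency.}
Assume (a) and (b), and fix a response of class $k$. For distinct $i,j\in N$, formula \eqref{eq:symmetric} gives $\Lambda_{ij}/w_i^k=\Lambda_{ji}/w_j^k$, so the signs agree.

Now let $b$ be a bridge and $j$ any other segment. Diversions preserve OD volumes, and a route $r$ contains $b$ exactly when $b\in E_{\pi(r)}$. By (b), $\Lambda_{bj}$ is therefore positive if some route with $z_r>0$ contains both $b$ and $j$, and it is zero otherwise. A disruption of $b$ diverts nobody, since two routes with the same ends contain the same bridges. It only lowers the flows on the routes through $b$ with $z_r>0$. By (a) or (b), $\psi_j$ is strictly increasing in the flows through $j$ and does not depend on the other flows. Hence $\Lambda_{jb}$ is positive under the same condition and zero otherwise. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:unique}}

WPS satisfies the axioms by Proposition~\ref{prop:wps}. If there is at most one bridge and no tie, Theorem~\ref{thm:all}(a) fixes the payments on $N$, and efficiency fixes the payment of the bridge if there is one.

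Suppose that $b\ne b'$ are bridges. They lie on a common route, obtained by joining them with a shortest path. Let $\pi$ be its OD pair, fix a class $k$, and take $0<\varepsilon<w_b^k$. Modify WPS by transferring $\varepsilon Q_\pi^k$ from $b$ to $b'$.

Suppose instead that $(k,\pi)$ is tied, and let $b\in E_\pi$ be a bridge. The routes of $\pi$ have the same price and the same bridges, so $L=w^k(r\cap N)>0$ is the same for all $r\in\R_\pi$. Modify WPS by setting $\kappa_\pi^k=1/2$ in (a) and paying an additional $LQ_\pi^k/2$ to $b$.

Each modified rule is nonnegative, is efficient, satisfies (a) and (b), and differs from WPS. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:exits}}

WPS satisfies the extended axiom by the last remark in the proof of Proposition~\ref{prop:wps}. Conversely, let $\psi$ satisfy both axioms. Lemma~\ref{lem:regular} applies. Fix a regular profile $q$, a class $k$, a route $r$ with at least two segments, and $i\in r$. Let $j\ne i$ be an end segment of $r$, and put $r'=r\setminus\{j\}$.

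For the response whose only nonzero entries are $y_{rr'}=y_{r'r}=t$, we have $q^{-i}=q$ and $q^{-j}=q-t\delta_r^k+t\delta_{r'}^k$. Thus $\Lambda_{ij}=0$ for small $t>0$, and $\partial\psi_i/\partial q_r^k=\partial\psi_i/\partial q_{r'}^k$ at $q$. Repeating this step leads to the route $\{i\}$, where the derivative is $w_i^k$ by \eqref{eq:sum}. Together with \eqref{eq:off}, this shows that the Lipschitz map $\psi-\WPS$ has zero derivative almost everywhere. It vanishes at $0$, and hence everywhere. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tariff}}

\paragraph{Existence.}
Assume \eqref{eq:tariff}. The rule \eqref{eq:general} is nonnegative, efficient and linear, with $\psi_i(\delta_r^k)=\kappa_{\pi(r)}^k\lambda_i^k\chi_r(i)$. By \eqref{eq:symmetric} it satisfies weak balanced contributions. Applying \eqref{eq:tariff} to the routes $\{i\}$ and $C\setminus\{i\}$ gives \eqref{eq:recover}.

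\paragraph{Necessity and uniqueness.}
Let $\psi$ satisfy the axioms, and fix a class $k$. The only block is $E$. At any regular profile, Lemma~\ref{lem:within} gives $a^\pi=\kappa_\pi^k\lambda^k$ with $\lambda^k$ positive. Then \eqref{eq:sum} is \eqref{eq:tariff}, and $\kappa_\pi^k>0$ because the prices are positive. Consequently,
\[
\frac{\partial\psi_i}{\partial q_r^k}=\frac{\lambda_i^k}{\lambda^k(r)}\,p_r^k\qquad(i\in r).
\]
By Lemma~\ref{lem:within} the prices determine $\lambda^k$ up to scale. The right side is therefore the same at all regular profiles and for all rules satisfying the axioms. The derivatives for $i\notin r$ are zero. Since $\psi$ is Lipschitz and $\psi(0)=0$, it is the rule \eqref{eq:general}. \hfill$\square$

\subsection{Proof of Theorems~\ref{thm:cancel} and \ref{thm:equilibrium}}

Both proofs use the same calculation. Let $H$ be a finite nonempty set with weights $w_j>0$, and let $L_j$, $j\in H$, be linear maps from a vector space $X$ to another vector space. Suppose that
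\begin{equation}\label{eq:injective}
\sum_{j\in H}\mu_jL_j\ \text{ is injective on $X$ for every }\mu\in\mathbb R_{++}^H .
\end{equation}
Suppose also that $d_i\in X$, $i\in H$, satisfy
\begin{equation}\label{eq:system}
\sum_{i\in H}w_id_i=0,\qquad
\sum_{j\in H}L_jd_i=L_i\bar d\quad(i\in H),\qquad\text{where }\bar d=\sum_{j\in H}d_j .
\end{equation}
Multiply the $i$th equation by $w_i$ and add. The left sides sum to zero, so $\sum_iw_iL_i\bar d=0$. By \eqref{eq:injective}, $\bar d=0$. Then $\sum_jL_jd_i=0$, and \eqref{eq:injective} gives $d_i=0$ for every $i$.

In both applications $d_i=(\psi_i-\WPS_i)/w_i$. The first equation in \eqref{eq:system} comes from efficiency. The others come from subtracting the average balanced contributions equations of the two rules and adding $L_id_i$ to both sides. It remains to verify the axioms for WPS, to choose $X$ and $L_j$, and to check \eqref{eq:injective}.

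\paragraph{Route cancellation.}
WPS is separable and efficient and satisfies zero surcharge weight. As observed by Shan and Chu, $(\WPS_i(P)-\WPS_i(P^{-j}))/w_i$ is the sum of $t_r/w(r)$ over the routes containing both $i$ and $j$. This is symmetric, which gives \eqref{eq:abc}.

For uniqueness, separability reduces the problem to one component. Segments outside $H$ receive zero, so we may assume $H\ne\varnothing$. Let $X$ be the space of real functions of the pure profile that vanish at the zero profile. Nonnegativity and efficiency give $d_i\in X$. Put $L_jf(P)=f(P)-f(P^{-j})$.

Suppose that $f\in X$ and $\sum_j\mu_jL_jf=0$. We show that $f(P)=0$ by induction on the number of positive-revenue routes. For $P\ne0$, let $J$ be the nonempty set of segments of $H$ that lie on such routes. If $j\in J$, then $f(P^{-j})=0$ by induction. If $j\in H\setminus J$, then $P^{-j}=P$. Hence $\mu(J)f(P)=0$. This proves \eqref{eq:injective} and Theorem~\ref{thm:cancel}.

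\paragraph{Equilibrium reassignment.}
Let $W(\theta)$ be the maximum in \eqref{eq:program}. If $\theta^n\to\theta$, every limit point of maximizers at $\theta^n$ is a maximizer at $\theta$. Compactness of $Z$ and uniqueness of the loads therefore make $x$ continuous. Evaluating a maximizer for one delay vector at another gives
\[
-x(\theta)\cdot(\theta'-\theta)\le W(\theta')-W(\theta)\le-x(\theta')\cdot(\theta'-\theta).
\]
Thus $W$ is continuously differentiable with gradient $-x$. It follows that $\partial x_i/\partial\theta_j=\partial x_j/\partial\theta_i$ as distributions. The WPS schedule is therefore continuous and efficient, and it satisfies \eqref{eq:marginal}.

For uniqueness, take $H=E$ and $L_j=\partial/\partial\theta_j$. Let $X$ be the space of continuous functions on $\mathbb R_{++}^E$ that tend to zero as $\min_e\theta_e\to\infty$. Since $0\in Z$,
\[
\theta\cdot x(\theta)\le\max_ZU-U(0).
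\]
Hence total revenue tends to zero as $\min_e\theta_e\to\infty$. Each payment of an efficient schedule lies between zero and total revenue, so $d_i\in X$. Suppose that $f\in X$ and $\sum_j\mu_jL_jf=0$ with $\mu$ positive. Then $f(\theta)=f(\theta+t\mu)$ for all $t\ge0$, and letting $t\to\infty$ gives $f(\theta)=0$. This proves \eqref{eq:injective} and Theorem~\ref{thm:equilibrium}. \hfill$\square$

\section{Logical independence of the axioms}\label{app:independence}

\subsection{The two axioms of Theorem~\ref{thm:main}}

\paragraph{Efficiency.}
The rule $\frac12\WPS$ satisfies weak balanced contributions by Proposition~\ref{prop:wps}, and it is not efficient.

\paragraph{Weak balanced contributions.}
The rule $\psi_e(q)=T(q)/|E|$ is efficient. When $|E|\ge2$ it violates \eqref{eq:off}, so it fails weak balanced contributions.

\subsection{The role of symmetric diversions}\label{app:symmetry}

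\paragraph{No diversions.}
Suppose that only responses with $y=0$ are admitted. Consider any rule that divides each route's revenue among its segments in fixed positive proportions, such as route SES. Both $\Lambda_{ij}$ and $\Lambda_{ji}$ are positive if a route with $z_r>0$ contains $i$ and $j$, and both are zero otherwise. All these rules satisfy the two axioms, so uniqueness fails.

\paragraph{Asymmetric diversions.}
Fix $\gamma>1$, and admit all responses with $y_{rr'}\le\gamma y_{r'r}$ for all $r,r'$. If $G$ has a cycle $C$, then no rule satisfies the two axioms. Indeed, the symmetric responses are still admitted, so such a rule has the form given in Theorem~\ref{thm:all}. The OD pair of a route inside $C$ is not tied, so its factor $\kappa_\pi^k$ is $1$. Take distinct $i,j\in C$, the routes $r=\{i\}$ and $r'=C\setminus\{i\}$, and a route $\bar r\subseteq C$ containing $i$ and $j$. At a profile with large enough flows, set $y_{rr'}=1$, $y_{r'r}=\gamma$ and $z_{\bar r}=(1+\gamma)/2$, with all other entries zero. Then
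\[
\Lambda_{ij}=w_i^k(z_{\bar r}-\gamma)<0<w_j^k(z_{\bar r}-1)=\Lambda_{ji},
\]
which contradicts weak balanced contributions.

\end{document}
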